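# Optimizing Hierarchical Queries on Every Tree: Budgeted Laplace Noise Is Constant-Factor Optimal for ε ≤ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the counts at the nodes of a tree can be released under $(\varepsilon,\delta)$-differential privacy. The error is a weighted sum of mean squared errors, with fixed weights, in the worst case over datasets of unbounded size. For every tree, every choice of weights, all $\varepsilon\le1$ and all $0\le\delta\le\varepsilon/20$, we determine the optimal error up to an absolute constant. It is attained by (i) regrouping the leaves into a new tree, (ii) adding independent discrete Laplace noise with one privacy budget per node, and (iii) least-squares post-processing. The matching lower bound holds for arbitrary mechanisms. For $\delta=0$, a two-line recursion gives both the budgets and the order of the optimal error.

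**Keywords:** hierarchical aggregation, differential privacy, privacy budgeting, instance optimality, lower bounds

## 1. Introduction

Advertisers count conversions by campaign, then by location within a campaign, then by day. Statistical agencies count people by nested geographic areas. A common way to release such counts privately is to divide a privacy budget along the hierarchy, add independent noise to each count, and make the results consistent [1, 2]. Dawson et al. [3] develop this approach for the Attribution Reporting API. They compute the best linear unbiased estimates on an arbitrary tree and tune one budget per level. They ask how much per-node budgets would help, and how to budget under approximate privacy.

Behind these questions is a more basic one: how much is lost by using budgets and independent noise at all? A general mechanism may use correlated or data-dependent noise, and may be biased. The loss could in principle grow with the depth of the tree, its imbalance, or the spread of the weights on its nodes.

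Tight answers are known for particular symmetric hierarchies. Ghazi et al. [4] find the optimal maximum error per node on complete binary trees, under pure privacy and for fixed $\delta$. Harrison and Leeman [5] settle unweighted prefix sums across the range of $\delta$, even for binary streams; see also [6]. Lebeda, Pagh and Sejer [7] give a mechanism that is optimal on complete trees among Gaussian factorization mechanisms. The results for general linear queries in [8, 9, 10] apply to every tree. However, they lose factors polylogarithmic in the number of queries, or a factor $\log(1/\delta)$, and they use correlated noise.

We show that the loss is an absolute constant on **every** weighted tree, provided that the tree which is measured may differ from the tree which is queried. The result assumes $\varepsilon\le1$, $\delta\le\varepsilon/20$, fixed weights and unbounded counts. It has three consequences in that setting:

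- Any private mechanism is matched at all nodes simultaneously, up to a constant, by a random choice among budgeted Laplace mechanisms.
- On a regular tree with fan-outs at least 2 and total weight $W_i$ spread evenly over level $i$, the optimal pure-DP error is $\Theta\big((\sum_iW_i^{1/3})^3/\varepsilon^2\big)$. Per-level budgeting is optimal there.
- With general weights on a tree of depth $d$, per-level budgeting can lose a factor $\Theta(d^2)$ under pure DP, and it never loses more.

Sections 2 and 3 give the background and the problem. Section 4 constructs the new tree, and Section 5 allocates the budget and states the main theorem. Section 6 evaluates the bound on specific hierarchies, and Section 7 concludes. The main proofs are in the appendices.

## 2. Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.

### 2.1 Differential Privacy (DP)

A dataset is a vector $D\in\mathbb N^X$ of counts over a finite set $X$. Two datasets are neighbors if they differ by one in one coordinate. In conversion measurement, this means that one impression gains or loses its conversion.

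**Definition 1 (DP [11, 12]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$. We set
$$m=\ln(\varepsilon/\delta),\qquad \lambda=\varepsilon/m,$$
with $m=\infty$ and $\lambda=0$ when $\delta=0$.

The distribution $\mathrm{DLap}(t)$ gives the integer $k$ probability proportional to $e^{-t|k|}$. Its variance is at most $2/t^2$, and at least $1/t^2$ if $t\le1$. Adding it to a count is $(t,0)$-DP.

### 2.2 Summary Reports and Post-processing

In a summary report, each conversion adds nonnegative amounts to several keys, subject to a cap on their sum. Every key then receives independent discrete Laplace noise. Up to rounding and the API's limits on declaring keys, this measures sets $C\subseteq X$ with budgets $\varepsilon_C$ such that $\sum_{C\ni x}\varepsilon_C\le\varepsilon$ for each $x$.

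**Lemma 2 (Post-processing [3]).** Given independent unbiased measurements with known variances at the nodes of a tree, the weighted least-squares estimates of the counts can be computed in linear time. They are consistent. By the Gauss–Markov theorem, they give the minimum-variance linear unbiased estimate of every linear function of the leaf counts.

## 3. Optimization Problem

### 3.1 Hierarchical Query Estimation

Let $T$ be a rooted tree with leaf set $X$. Let $\mathrm{anc}(x)$ be the set of nodes from the root to $x$, inclusive. The count $c_v(D)$ is the sum of $D$ over the leaves below $v$. A mechanism outputs an estimate $\mathcal M_v(D)$ for each node $v$.

### 3.2 Error Measure

Fix weights $w_v\ge0$, not all zero, and define
$$\mathrm{err}(\mathcal M,D)=\sum_v w_v\,\mathbb E\big(\mathcal M_v(D)-c_v(D)\big)^2 .$$
Let $\mathrm{OPT}$ be the infimum of $\sup_D\mathrm{err}(\mathcal M,D)$ over all $(\varepsilon,\delta)$-DP mechanisms.

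The objective of prior-based budgeting in [3] has this form. For a tree with levels $L_0,\dots,L_d$, prior counts $\bar c$ and threshold $\tau$, it takes $1/w_v=(d+1)|L_i|\max(\tau,\bar c_v)^2$ for $v\in L_i$.

## 4. Rebuilding the Tree

Give each node $v$, including the root, an edge of length $w_v$ above it. This makes $T$ a metric tree hanging from a point that we call the *origin*. The *height* $h(p)$ of a point $p$ is its distance from the origin. The weighted error is then the integral of the squared error over the metric tree.

We cluster the leaves at every length scale. The clustering is the standard one showing that trees have asymptotic dimension one [13]. Measuring clusters at all scales is in the spirit of the binary tree mechanism [14, 15] and of chaining mechanisms [16].

> **Algorithm 1: Rebuild**
>
> 1. For each scale $r\in\{2^i:i\in\mathbb Z\}$ and leaf $x$, let the *band* of $x$ be $j=\lfloor h(x)/r\rfloor$. Let its *anchor* $q_r(x)$ be the point at height $\max(j-1,0)\,r$ on the path to $x$.
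> 2. A *cell at scale $r$* is a maximal set of leaves with the same band and anchor. Its *piece* is the path from $q_{2r}(x)$ to $q_r(x)$, for any member $x$.
> 3. For each distinct cell $C\subseteq X$, let $\mathrm{seg}(C)$ be the union of its pieces over all scales at which it is a cell. Let $\ell_C$ be the length of this union.
> 4. Return the forest $T^*$ of cells with $\ell_C>0$, ordered by inclusion.

**Lemma 3.** The forest $T^*$ is well defined and has fewer than $2|X|$ nodes. A piece at scale $r$ has length $0$ if its band is at most 1, and length $r$ or $2r$ otherwise. For each leaf $x$, the segments of the cells containing $x$ partition the path to $x$, up to endpoints. The construction takes $O(|T|\log(2+h_{\max}/w_{\min}))$ operations, where $h_{\max}$ is the largest height and $w_{\min}$ the least positive weight.

*Proof.* Band $j$ at scale $r$ becomes band $\lfloor j/2\rfloor$ at scale $2r$. The anchor moves up by $0$ if $j\le1$, and by $r$ or $2r$ otherwise. So the band and anchor at scale $r$ determine those at scale $2r$. Hence pieces are well defined and any two cells are nested or disjoint, which bounds their number.

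The anchor $q_r(x)$ is the origin for $r>h_{\max}$ and tends to $x$ as $r\to0$. This gives the partition.

Cells have diameter less than $4r$. For $r\le w_{\min}/4$, each cell therefore consists of leaves at a single point and never splits again. Each remaining scale takes one traversal, which remembers the last two points on the current path whose heights are multiples of $r$. ∎

## 5. Privacy Budgeting Over Tree Nodes

Define
$$\Phi=\min_{\varepsilon_C>0}\ \sum_{C\in T^*}\frac{\ell_C}{\varepsilon_C^2}\quad\text{subject to}\quad\sum_{C\ni x}\frac{\varepsilon_C^2}{\varepsilon_C+\lambda}\le\varepsilon\quad\text{for all }x\in X.\tag{1}$$
This is a convex program. Budgets above $\lambda$ are charged roughly linearly, as in basic composition. Budgets below $\lambda$ are charged quadratically, as in advanced composition [17].

> **Algorithm 2: BudgetedLaplace**
>
> 1. Build $T^*$ and solve (1).
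> 2. Measure each $C\in T^*$ with independent noise $\mathrm{DLap}(\varepsilon_C)$ if $\delta=0$, and $\mathrm{DLap}(\varepsilon_C/8)$ otherwise.
> 3. Apply Lemma 2 to $T^*$. Divide the estimate of each minimal cell equally among its leaves. Leaves in no cell of $T^*$ get $0$.
> 4. Sum the leaf estimates up the original tree $T$.

For $\delta=0$, the measurements have the form of a summary report, and (1) has a closed form. We use the familiar cube-root rule [2, 18]
$$\min_{0<t<b}\Big(\frac{\ell}{t^2}+\frac{G}{(b-t)^2}\Big)=\frac{(\ell^{1/3}+G^{1/3})^3}{b^2}.$$
Induction on $T^*$ gives
$$F(C)=\bigg(\ell_C^{1/3}+\Big(\sum_{C'\text{ child of }C}F(C')\Big)^{1/3}\bigg)^3,\qquad \Phi=\frac1{\varepsilon^2}\sum_{C\text{ root of }T^*}F(C).\tag{2}$$
Each root receives budget $\varepsilon$. A cell that receives budget $b$ spends $b(\ell_C/F(C))^{1/3}$ and passes the remainder to each of its children.

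**Theorem 4 (Optimality of Budgeting).** For every tree, all weights $w\ge0$, and all $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$, the following hold.

(a) Algorithm 2 is $(\varepsilon,\delta)$-DP and consistent, and it is unbiased at nodes of positive weight. Its error on every dataset is at most $128\Phi$, and at most $2\Phi$ if $\delta=0$.

(b) Let $D_0$ be any dataset. Let $G\in\mathbb N^X$ have independent coordinates with $\Pr[G_x=k]\propto e^{-\varepsilon k}$. Every $(\varepsilon,\delta)$-DP mechanism satisfies $\Phi\lesssim\mathbb E_G\,\mathrm{err}(\mathcal M,D_0+G)$.

In particular, $\mathrm{OPT}=\Theta(\Phi)$ with absolute constants.

Part (b) is local: the hard distribution adds on average at most $1/\varepsilon$ records per leaf to any given dataset. Its proof rests on two lemmas, which we now state.

The dual variables of (1) form a measure $\mu$ on $X$. A set of length $\ell$ and measure $q$ contributes, up to a constant,
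$$a(\ell,q)=\min\{(\ell q^2)^{1/3},\ (\ell q/\lambda)^{1/2}\}$$
to the dual. For $\lambda=0$ we take the first term. Put $A(\mu)=\sum_{C\in T^*}a(\ell_C,\mu(C))$. From now on, leaves of measure zero are ignored.

**Definition 5 (Test System).** Let $\kappa=2^{-11}$ and $\rho=2^{-45}$. A *test* $u$ has a support $S_u\subseteq X$, a core $K_u\subseteq S_u$, a length $\ell_u>0$, and a function $\varphi_u:X\to[0,1]$. The function vanishes outside $S_u$ and is at least $1/2$ on $K_u$. Write $\mu_u=\mu(S_u)$ and $a_u=a(\ell_u,\mu_u)$.

A *test system* is a finite family of tests with $\mu_u>0$ that satisfies:

- (Heavy cores) $\mu(K_u)\ge\kappa\mu_u$.
- (Nesting) Any two distinct tests with intersecting supports can be named $u,v$ so that $S_v\subseteq S_u$, $\mu_v\le\rho\mu_u$, and $S_v$ is either contained in $K_u$ or disjoint from it. We then write $v\prec u$.

**Lemma 6 (Extraction).** For every $\mu$ there is a test system with $A(\mu)\lesssim\sum_ua_u$, together with linear functionals $z_u$ on $\mathbb R^T$ such that
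$$z_u(\mathbf 1_{\mathrm{anc}(x)})=\varphi_u(x),\qquad\sum_u\ell_uz_u(e)^2\le4\sum_vw_ve_v^2\quad\text{for all }e\in\mathbb R^T.$$

**Lemma 7 (Decoding).** Fix a test system and write $\varphi(x)=(\varphi_u(x))_u$. Suppose a random vector $z=(z_u)_u$ satisfies
$$\mathbb Ef(z+\varphi(x))\le e^{2\varepsilon}\,\mathbb Ef(z)+\delta\sup f\tag{3}$$
for every $x$ and every bounded measurable $f\ge0$. Then
$$\sum_ua_u\lesssim\sum_u\ell_u\,\mathbb Ez_u^2+\varepsilon\mu(X).$$

The tests come from Haar functions on a heavy-path decomposition of $T$ adapted to $\mu$ (compare [19, 20]). The decoder is a random walk down the tests that favors branches with large error coordinates. This idea is due to Ghazi et al. [4], and Harrison and Leeman [5] use a related clipped score.

Both of those arguments add a block of records of one fixed size, which suits hierarchies whose nodes all need about the same noise. Here the noise scales vary arbitrarily. We therefore add a single record and give each test its own scale. The difficulty is that a biased walk may be drawn into a few subtrees with very large errors, where it learns nothing. Our walk looks ahead to avoid such subtrees. We show that the look-ahead is almost insensitive to the added record. Full proofs are in Appendices A and B.

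## 6. Evaluation on Specific Hierarchies

**Corollary 8 (All Nodes at Once).** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, with finite worst-case mean squared error $E_v$ at each node $v$. There is a data-independent distribution over weight vectors such that Algorithm 2, run with random weights from it, has mean squared error $\lesssim E_v$ at every $v$.

*Proof.* Theorem 4(b) with a single nonzero weight gives $E_v>0$. For strictly positive $w$, let $y(w)$ be the variance vector of Algorithm 2. Theorem 4 gives $\langle w,y(w)\rangle\le C\langle w,E\rangle$ for an absolute constant $C$.

Suppose the convex hull of the vectors $y(w)$ misses $\{y:y_v<2CE_v\text{ for all }v\}$. By separation, some nonzero $w'\ge0$ has $\langle w',y(w)\rangle\ge2C\langle w',E\rangle$ for all $w$. This fails for $w=w'+t\mathbf 1$ with $t>0$ small. ∎

If all leaves have the same height, they share a band at each scale. Every cell is then the leaf set of a node of $T$, so the original tree needs no new keys. Regular trees give an explicit answer.

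**Corollary 9 (Regular Trees).** Let $\delta=0$. Suppose that all leaves lie on the last level, and that fan-outs are at least 2 and depend only on the level. Let each node of level $L_i$ have weight $W_i/|L_i|$. Then
$$\mathrm{OPT}=\Theta\Big(\big(\textstyle\sum_iW_i^{1/3}\big)^3/\varepsilon^2\Big),$$
and per-level budgets $\varepsilon_i\propto W_i^{1/3}$ attain this order.

*Proof.* The upper bound is a direct calculation. For the lower bound, let $\ell_j$ be the common length of the cells on level $j$, or $0$ if there are none. By (2), $\Phi=\big(\sum_j(|L_j|\ell_j)^{1/3}\big)^3/\varepsilon^2$.

An edge on level $i$ is covered by the segments of cells on levels $j\ge i$ along any path through it. Also $|L_i|\le2^{i-j}|L_j|$. Hence $W_i^{1/3}\le\sum_{j\ge i}2^{(i-j)/3}(|L_j|\ell_j)^{1/3}$. Sum over $i$. ∎

The next two examples take $\delta=0$. Suppose the nodes $u$ of $T$ are measured with budgets $\varepsilon_u\le1$, and let $t$ be any consistent vector with $t_v=1$. By Cauchy–Schwarz, every linear unbiased estimate of $c_v$ has variance at least $1/\sum_u\varepsilon_u^2t_u^2$.

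**Per-level budgets can lose $\Theta(d^2)$.** Take the complete $d^2$-ary tree of depth $d\ge2$. Put unit weights on incomparable nodes $v_1,\dots,v_d$, with $v_i$ on level $i$. Measuring only these nodes gives $\mathrm{OPT}\le2d/\varepsilon^2$.

Let $t$ spread $+1$ evenly below $v_i$ and $-1$ evenly below its siblings. With per-level budgets, the variance at $v_i$ is then at least $1/(2\varepsilon_i^2+2\varepsilon^2/d^2)$. Half of the levels have $\varepsilon_i\le2\varepsilon/d$, so the error is at least $d^3/(20\varepsilon^2)$.

Conversely, on any tree of depth $d$, an equal split has error at most $2(d+1)^2\sum_vw_v/\varepsilon^2$. Applying Theorem 4(b) to one node at a time gives $\sum_vw_v/\varepsilon^2\lesssim\mathrm{OPT}$.

**Rebuilding is necessary.** Take a path of $n$ unit-weight nodes, each with a zero-weight leaf attached. Its cells are dyadic intervals, so $\Phi\lesssim n\log^3n/\varepsilon^2$.

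Now measure the original tree with arbitrary per-node budgets. Let $t$ be a tent of half-width $k=\lceil n^{2/3}\rceil$ along the path. For a constant fraction of its centers, the path nodes under the tent have total budget $O(k\varepsilon/n)$. The leaves contribute $O(\varepsilon^2/k)$ to $\sum_u\varepsilon_u^2t_u^2$. The error is therefore $\Omega(n^{5/3}/\varepsilon^2)$.

## 7. Conclusion and Future Directions

For $\varepsilon\le1$, $\delta\le\varepsilon/20$ and unbounded counts, rebuilding, budgeting and least squares are optimal up to a constant on every weighted hierarchy.

The constant in our lower bound is very large and has not been optimized. The theorem rules out gains that grow with the instance, but not gains that matter in practice. It also does not cover $\varepsilon>1$, or datasets known to be sparse, where biased estimators can do better. For $\delta>0$, the algorithm needs privacy accounting beyond a cap on the sum of contributions. It would be interesting to find the best constant, and to learn which unions of several hierarchies admit a similar theorem.

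## Appendix A. Proof of Optimality

We prove Lemmas 6 and 7, and then Theorem 4(b).

The function $a$ is increasing and concave, hence subadditive, in each argument. For $\theta\in[0,1]$,
$$\theta^{1/2}\le\frac{a(\theta\ell,q)}{a(\ell,q)}\le\theta^{1/3},\qquad\theta^{2/3}\le\frac{a(\ell,\theta q)}{a(\ell,q)}\le\theta^{1/2}.\tag{4}$$
For $\ell,q>0$, define
$$s=\max\{(\ell/q)^{1/3},(\lambda\ell/q)^{1/4}\},\qquad\sigma=s/\max(s,\lambda)\in(0,1].$$
Checking the cases $s\ge\lambda$ and $s<\lambda$ gives
$$a(\ell,q)=\ell/s^2=q\sigma s.\tag{5}$$
The quantity $b(\ell,q)=\ell/s=q\sigma s^2$ is increasing in both arguments and satisfies $b(\ell,\theta q)\le\theta^{1/4}b(\ell,q)$. For a test $u$, we write $s_u,\sigma_u,b_u$ for the values at $(\ell_u,\mu_u)$.

### A.1 Proof of Lemma 6

**(Paths and candidate tests)** The *rank* of a positive number $q$ is $\lfloor\log_2q\rfloor$. Give each node the rank of the measure below it, and discard nodes of measure zero. At most one child can share its parent's rank. So the maximal connected sets of nodes of equal rank are downward paths.

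Let $P$ be such a path, of length $|P|>0$. For a leaf $x$ below the top node of $P$, let $t_P(x)\in[0,|P|]$ be the length of $P$ traversed on the way to $x$. Let $\nu_P$ be the image under $t_P$ of $\mu$ restricted to these leaves. The first and last nodes of $P$ have equal rank, so at least half of the mass of $\nu_P$ sits at $|P|$.

Each half-open dyadic subinterval $I$ of $[0,2|P|)$ with $\nu_P(I)>0$ defines a candidate $u=(P,I)$ of length $\ell_u=|I|$. Its support is $t_P^{-1}(I)$, and its core is the preimage of the middle half of $I$. Let $\phi_I$ be the tent function of height 1 on $I$. Set $\varphi_u(x)=\phi_I(t_P(x))$ for $x$ below the top of $P$, and $\varphi_u(x)=0$ otherwise.

View $e\in\mathbb R^T$ as a function on the metric tree, equal to $e_v$ on the edge of $v$. Let $e_P$ be its restriction to $P\cong[0,|P|]$, extended by zero, and put $z_u(e)=\int e_P\,\phi_I'$. Then $z_u(\mathbf 1_{\mathrm{anc}(x)})=\varphi_u(x)$. The $\phi_I'$ are orthogonal Haar functions of squared norm $4/|I|$, and the paths are disjoint. Bessel's inequality therefore gives the second property in the lemma for any set of candidates.

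Let $A'=\sum_ua_u$, summed over all candidates. This sum is finite by (4), since each $\nu_P$ has finitely many atoms.

**(Comparison with the cells)** We show that $A(\mu)\le10A'$. By Lemma 3 and subadditivity, $A(\mu)$ is at most the sum of $a(2r,\mu(C))$ over all scales $r$ and all cells $C$ at scale $r$ with band $j\ge2$.

Fix such a cell and a height $y\in((j-1)r,jr)$. Split $C$ according to the point $p$ at height $y$ on the path to each leaf, use subadditivity, and average over $y$. A point $p$ determines both the band and the anchor, so it is used by at most one cell at each scale.

The leaves of $C$ below $p$ are at distance less than $2r$ from $p$. If $p$ is at position $t$ on $P$, they have measure at most $\nu_P[t,t+2r)$. Thus
$$A(\mu)\le\sum_P\sum_r\frac1r\int_0^{|P|}a\big(2r,\nu_P[t,t+2r)\big)\,dt.$$

For $r>|P|$, (4) bounds the summand by $(|P|/r)^{1/2}$ times the value of the candidate $(P,[0,2|P|))$. These factors sum to at most 4.

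For $r\le|P|$, use the dyadic intervals with $|I|\in[2r,4r)$. Each meets $[t,t+2r)$ for a set of $t$ of measure at most $6r$. So the summand is at most $6\sum_Ia(|I|,\nu_P(I))$. Each interval length is used by only one $r$, and the claim follows.

**(Heavy cores)** Split each $I$ into its middle half and its two outer quarters. Classify each outer quarter by the endpoint of $I$ that it touches.

- If the endpoint lies in $(0,2|P|)$, it is the midpoint of a larger dyadic interval $J$, and the quarter lies in the middle half of $J$. For each $J$ and each $i\ge1$, this happens for two intervals of length $2^{-i}|J|$.
- If the endpoint is $0$, the quarter has at most twice the measure of the core of $[0,2|P|)$. There is one such interval of each length.
- If the endpoint is $2|P|$, the quarter has measure zero.

Subadditivity and (4), with $\sum_{i\ge1}2^{-i/3}<4$, give
$$A'\le20\sum_ua(\ell_u,\mu(K_u)).$$
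Candidates with $\mu(K_u)<\kappa\mu_u$ contribute at most $20\kappa^{1/2}A'\le A'/2$ to the right side. Discard them. The remaining candidates have total value at least $A'/40$.

**(Nesting)** Among the remaining candidates with the same path and the same rank of $\mu_u$, keep those with maximal intervals. Inside a kept interval there is at most one candidate of that rank for each length. By (4), this step loses a factor of at most 5. It leaves finitely many candidates.

Suppose two supports intersect. Either the candidates share a path and have nested intervals, or one path $P'$ starts below the top of the other path $P$. In the second case $t_P$ is constant on the leaves below $P'$. The lower support is then contained in the upper support, and is contained in or disjoint from its core. These relations order the kept candidates as a forest.

A chain in this forest contains at most two candidates of any rank $k$. Indeed, three would lie on three different paths. The measure below the top of the second path lies between the measures of the first two candidates, so that path has rank $k$. Likewise the third path has rank $k$. But two paths of equal rank, one below the other, coincide.

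Color the candidates by their depth modulo 100, and keep the color with the largest total value. Two comparable survivors are the ends of a chain of at least 101 candidates. Their ranks differ by at least 50, so their measures have ratio at most $\rho$. If they share a path, the smaller interval lies within one quarter of the larger, and so is inside or disjoint from its middle half. The survivors thus form a test system. ∎

### A.2 Proof of Lemma 7

In this section $u$ and $v$ denote tests. We may assume that all $\mathbb Ez_u^2$ are finite. Every subfamily of a test system is again a test system.

**(One direction)** Let $\zeta=\langle\alpha,z\rangle$ and $t=\langle\alpha,\varphi(x)\rangle$, for any vector $\alpha$ and leaf $x$. We claim that
$$|t|\le15\,\varepsilon\,(\mathbb E\zeta^2)^{1/2}.\tag{6}$$
Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ and $p=\Pr[|\zeta|\ge k|t|/2]$. Applying (3) $k$ times gives
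$$1-p\le\Pr\big[|\zeta+kt|\ge k|t|/2\big]\le e^2p+e^2/20.$$
Hence $p\ge1/14$ and $\mathbb E\zeta^2\ge t^2/(224\varepsilon^2)$, which proves (6).

**(The case $m\le100$)** Here (6) suffices, as in the covariance argument of [10]. Put $\alpha_u=(\ell_u/(\varepsilon\mu_u))^{1/2}$, so that $a_u\le10\alpha_u\mu_u$. If $u$ has an immediate predecessor $u'\succ u$, set
$$\psi_u=\mathbf 1_{K_u}-\frac{\mu(K_u)}{\mu_{u'}}\mathbf 1_{S_{u'}}.$$
Otherwise set $\psi_u=\mathbf 1_{K_u}$. Define
$$\zeta_x=\sum_u\alpha_u\psi_u(x)z_u,\qquad t_x=\sum_u\alpha_u\psi_u(x)\varphi_u(x).$$
Then
$$\sum_x\mu_xt_x\ge\sum_u\alpha_u\mu(K_u)(\tfrac12-\rho)\ge\tfrac\kappa4\sum_u\alpha_u\mu_u.$$

View $\zeta_x$ as a function of $x$ and group its terms by predecessor, with one further group for the maximal tests. The squared $L^2(\mu)$ norm of a group is at most the sum of $\alpha_u^2\mu_uz_u^2$ over that group.

The group of $u'$ has mean zero and is supported on $S_{u'}$. Every group at least two generations above it is constant on $S_{u'}$. So distinct groups whose depths have equal parity are orthogonal, and
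$$\sum_x\mu_x\zeta_x^2\le\frac2\varepsilon\sum_u\ell_uz_u^2.$$
By (6), $t_x\le15\varepsilon(1+\mathbb E\zeta_x^2)$. Summing against $\mu$ proves the lemma in this case.

**(Reduction to one layer)** Now let $m>100$, including $m=\infty$. By (6), $\mathbb Ez_u^2\ge1/(900\varepsilon^2)$ for each $u$. A test with $s_u>\varepsilon/4$ therefore has $a_u=\ell_u/s_u^2\lesssim\ell_u\mathbb Ez_u^2$. Remove all such tests.

Set
$$\eta=2^{-48},\qquad\Lambda=2^{24}/\eta,\qquad H(x)=\sum_{u:\,x\in S_u}\sigma_us_u.$$
By (5), $\sum_x\mu_xH(x)=\sum_ua_u$. We will prove the following.

*Claim.* If a test system satisfying (3) has $s_u\le1/4$ for all $u$ and $H(x)\le2\Lambda\varepsilon$ for all $x$, then
$$\eta\Big(2^{-19}\sum_ua_u-16\sum_u\ell_u\mathbb Ez_u^2\Big)\le16\,\varepsilon\,\mu\Big(\bigcup_uS_u\Big).\tag{7}$$

To deduce the lemma, put $v$ in layer $i\ge0$ if $\sum_{u\succ v}\sigma_us_u\in[i\Lambda\varepsilon,(i+1)\Lambda\varepsilon)$. Each layer, taken on its own, satisfies the hypotheses of the claim. The supports in layer $i$ lie in $\{H\ge i\Lambda\varepsilon\}$. The measures of these sets sum to at most $\mu(X)+\sum_ua_u/(\Lambda\varepsilon)$.

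Sum (7) over the layers. Since $16/\Lambda=2^{-20}\eta$, the resulting multiple of $\sum_ua_u$ on the right is absorbed on the left. This gives the lemma. It remains to prove the claim.

**(The decision forest)** Let $\gamma=\kappa/2=2^{-12}$ and $R=2^{14}$. Define the *body* of $u$ by removing all longer tests below it:
$$B_u=K_u\setminus\bigcup\{S_v:v\prec u,\ \ell_v>\ell_u\}.$$
Then
$$v\prec u\ \text{ and }\ S_v\cap B_u\ne\emptyset\quad\Longrightarrow\quad\ell_v\le\ell_u\ \text{ and }\ B_v\subseteq B_u.\tag{8}$$
To see this, note that $S_v\subseteq K_u$ by nesting, and that $\ell_v\le\ell_u$ because $S_v$ was not removed. A test removed from $K_u$ whose support meets $S_v$ cannot lie above $v$. So it lies below $v$ and is longer than $v$, and it is also removed from $K_v$.

Call $u$ *solid* if $\mu(B_u)\ge\gamma\mu_u$. If $u$ is not solid, the longer tests $v\prec u$ have total measure at least $\gamma\mu_u$. Each of them has $a_v\ge(\mu_v/\mu_u)^{2/3}a_u$ by (4). Therefore
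$$\gamma a_u\le\sum_{v\prec u}(\mu_v/\mu_u)^{1/3}a_v.$$
Since $\sum_{j\ge1}\rho^{j/3}\le\gamma/4$, the non-solid tests carry at most a quarter of $\sum_ua_u$.

By (8), the bodies of solid tests form a forest under inclusion. From now on, "child" and "descendant" refer to this forest. Every descendant $v$ of $u$ has $v\prec u$ and $\ell_v\le\ell_u$.

Call a solid test $v$ *active* if it is a root, or if its parent $u$ satisfies $s_v\ge s_u/R$. The children of $u$ have $\sum_v\mu_v\le\mu_u/\gamma$. By (5), its inactive children have total value at most $a_u/(\gamma R)=a_u/4$. Hence
$$\sum_{v\text{ active}}a_v\ge\frac12\sum_ua_u.\tag{9}$$

**(The decoder)** The quantities below are functions of a deterministic vector $z$. For a child $v$ of $u$, put $p_v=\mu(B_v)/\mu(B_u)$. Define
$$g_v=\eta\sigma_vs_v\big(\tfrac1{32}-s_v|z_v|\big)$$
for active $v$, and $g_v=0$ otherwise. The look-ahead values are
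$$Q_u=\sum_{v\text{ child of }u}p_v(Q_v+g_v),\qquad\bar Q_u=\sum_{v\text{ child of }u}p_vQ_v.$$
Let $\mathrm{clip}$ denote truncation to $[-1,1]$. For an active child $v$ of $u$, set
$$y_v=s_vz_v+\frac{Q_v-\bar Q_u}{s_v},\qquad\xi_v=\eta\sigma_v\,\mathrm{clip}(y_v).$$
For a root $v$, use the same formulas with $0$ in place of $\bar Q_u$. For inactive $v$, set $\xi_v=0$. Let $\bar\xi_u=\sum_{v\text{ child of }u}p_v\xi_v$.

For $x\in B_u$, define $F_u(x)=1+\xi_v-\bar\xi_u$ if $x$ lies in the body of a child $v$, and $F_u(x)=1-\bar\xi_u$ otherwise. This factor lies in $[1/2,2]$ and has $\mu$-average 1 on $B_u$.

Define a probability distribution $V^u$ on $B_u$ recursively:

- Give the body of each child $v$ total mass $\hat p_v=p_v(1+\xi_v-\bar\xi_u)$, distributed according to $V^v$.
- Give every other leaf $x\in B_u$ mass $F_u(x)\mu_x/\mu(B_u)$.

Finally, for $x$ in the body of a root $v$, put
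$$V(x)=\mu(B_v)(1+\xi_v)V^v(x).$$
Sums involving $V$ range over these leaves. Let $M=\mu(\bigcup_uS_u)$, so that $\sum_xV(x)\le2M$.

For any function $f$ of $z$, write $\Delta_xf=f(z+\varphi(x))-f(z)$. We bound
$$Y=\sum_xV(x)\,\Delta_x\log V(x)$$
from below using accuracy, and from above using privacy.

**(The look-ahead is stable)** Unrolling the recursion gives $Q_u=\sum_v\mu(B_v)g_v/\mu(B_u)$, summed over the strict descendants of $u$. The value $\bar Q_u$ is a subsum of this.

Only terms with $x\in S_v$ change under $\Delta_x$, and $\mu(B_v)|\Delta_xg_v|\le\eta b_v$. These tests form a chain. Its $j$th member has $\ell_v\le\ell_u$ and $\mu_v\le\rho^j\mu_u$, so $b_v\le\rho^{j/4}b_u$. Since $b_u\le\mu_us_u^2$, we obtain
$$|\Delta_xQ_u|,\ |\Delta_x\bar Q_u|\le\eta s_u^2/\gamma\qquad\text{for all }x.\tag{10}$$
Consequently, for every active $v$,
$$|\Delta_xy_v-s_v\varphi_v(x)|\le\frac\eta\gamma(1+R^2)s_v\le2^{-7}s_v.\tag{11}$$

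**(Accuracy bounds $Y$ from below)** Let $Y_u=\sum_xV^u(x)\Delta_x\log V^u(x)$. We prove $Y_u\ge Q_u$ by induction. Both sides vanish if $u$ has no children. In general,
$$Y_u=\sum_v\hat p_vY_v+\sum_xV^u(x)\,\Delta_x\log F_u(x).\tag{12}$$
Write $\omega_v=p_v\eta\sigma_vs_v$ for active children $v$, and $\omega_v=0$ for inactive ones.

By induction, the first sum in (12) is at least
$$\sum_v\hat p_vQ_v=\bar Q_u+\sum_vp_v\xi_v(Q_v-\bar Q_u)=\bar Q_u+\sum_v\omega_v\,\mathrm{clip}(y_v)(y_v-s_vz_v).$$
Thus
$$\sum_v\hat p_vY_v\ge\bar Q_u+\sum_v\omega_v\Big(\tfrac14\mathbf 1[|y_v|>\tfrac12]-s_v|z_v|\Big).\tag{13}$$

For the second sum, suppose $x\in B_v$ with $v$ active. Then $\varphi_v(x)\in[1/2,1]$, and (11) gives $s_v/4\le\Delta_xy_v\le1/2$. Hence
$$\Delta_x\xi_v\ge\tfrac14\eta\sigma_vs_v\mathbf 1[|y_v|\le\tfrac12].$$
By the mean value theorem,
$$\Delta_x\log F_u(x)\ge\tfrac12\Delta_x\xi_v-2|\Delta_x\bar\xi_u|.$$
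The first term is absent if $x$ lies in the body of no active child. Also, (11) gives
$$|\Delta_x\bar\xi_u|\le\sum_v\omega_v\big(\mathbf 1[x\in S_v]+2^{-7}\big).$$

We next bound $V^u(S_v)$ for a child $v$. If $S_v$ meets the body of another child $v'$, then (8) rules out $v\prec v'$, so $B_{v'}\subseteq S_v$. Thus $S_v\cap B_u$ consists of whole child bodies and of leaves outside all child bodies. Therefore
$$V^u(S_v)\le2\mu_v/\mu(B_u)\le2\rho/\gamma\le2^{-7}.$$
Using $\hat p_v\ge p_v/2$, the second sum in (12) is at least
$$\sum_v\omega_v\Big(\tfrac1{16}\mathbf 1[|y_v|\le\tfrac12]-\tfrac1{32}\Big).\tag{14}$$
Adding (13) and (14) gives $Y_u\ge\bar Q_u+\sum_vp_vg_v=Q_u$, which completes the induction.

The same computation applies to the factors $1+\xi_v$ at the roots, with $\bar Q$ and $\bar\xi$ replaced by $0$. It gives
$$Y\ge\sum_{v\text{ root}}\mu(B_v)(Q_v+g_v)=\sum_{v\text{ active}}\mu(B_v)g_v.$$
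Now use $t\le\frac1{64}+16t^2$ with $t=s_v|z_v|$. Together with $\gamma\mu_v\le\mu(B_v)\le\mu_v$, (5) and (9), this yields
$$Y\ge\eta\Big(2^{-19}\sum_ua_u-16\sum_u\ell_uz_u^2\Big)\qquad\text{for every }z.\tag{15}$$

**(Privacy bounds $\mathbb EY$ from above)** First let $\delta=0$. Since $e^t-1\ge t$, we have $Y\le\sum_x\Delta_xV(x)$. Applying (3) to each $V(x)$ gives
$$\mathbb EY\le(e^{2\varepsilon}-1)\,2M\le14\varepsilon M.$$

For $\delta>0$ we truncate $V$, which requires two estimates. The first is
$$|\Delta_x\log V(x)|\le\Delta^*:=2^{29}\varepsilon.\tag{16}$$
If $x\in S_v$, then (11) gives $|\Delta_x\xi_v|\le2\eta\sigma_vs_v$. If $v$ is an active child of $u$ and $x\notin S_v$, then $\Delta_x$ changes neither $z_v$ nor $Q_v$. In that case, (10) and $\sigma_v/s_v\le R\sigma_u/s_u$ give
$$|\Delta_x\xi_v|\le\frac{\eta^2\sigma_vs_u^2}{\gamma s_v}\le\eta\sigma_us_u.$$
Sum over the tests whose bodies contain $x$. The changes in the $\xi_v$ total at most $2\eta H(x)$, and the changes in the $\bar\xi_u$ total at most $3\eta H(x)$. All factors are at least $1/2$, so $|\Delta_x\log V(x)|\le10\eta H(x)\le\Delta^*$.

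The second estimate is
$$\sum_xV(x)^2/\mu_x\le4Me^{m/2}.\tag{17}$$
Let $N_u=\mu(B_u)\sum_xV^u(x)^2/\mu_x$. Let $J_u$ be the largest sum of $\sigma_v^2$ along a chain of strict descendants of $u$. We show $N_u\le e^{8\eta^2J_u}$ by induction.

The quantity $N_u$ is the $\mu$-average of $F_u^2$ over $B_u$, with an extra factor $N_v$ on the body of each child $v$. Without the extra factors, this average is at most $1+\eta^2\sum_vp_v\sigma_v^2$. By induction, $N_v\le e^{8\eta^2J_u}(1-4\eta^2\sigma_v^2)$. Since $F_u^2\ge1/4$, the bound on $N_u$ follows.

Finally, $\sigma_v^2\le\sigma_vs_v/\lambda$, so $J_u\le2\Lambda\varepsilon/\lambda=2\Lambda m$. Hence $8\eta^2J_u\le m/2$, and summing over the roots gives (17).

Now let $f_x=\min\{V(x),e^m\mu_x\}$. There are two cases for a leaf $x$.

- If $V(x)\le e^m\mu_x/(1+\Delta^*)$, then (16) gives $\Delta_xf_x\ge V(x)\Delta_x\log V(x)$.
- Otherwise, $\Delta_xf_x\ge-\Delta^*V(x)\ge V(x)\Delta_x\log V(x)-2\Delta^*V(x)$.

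By (17), the leaves in the second case have total $V$-mass at most $4(1+\Delta^*)e^{-m/2}M$. Since $m>100$,
$$Y\le\sum_x\Delta_xf_x+8\Delta^*(1+\Delta^*)e^{-m/2}M\le\sum_x\Delta_xf_x+\varepsilon M.$$
Apply (3) to each $f_x$, noting that $\delta\sup f_x\le\varepsilon\mu_x$. This gives $\mathbb EY\le16\varepsilon M$.

For every $\delta$, combining the upper bound on $\mathbb EY$ with (15) proves (7). ∎

### A.3 Proof of Theorem 4(b)

Let $D=D_0+G$ and $e=c(D)-\mathcal M(D)$. Put $\mathcal E=\mathbb E\sum_vw_ve_v^2$. Fix any measure $\mu$, take the test system of Lemma 6, and let $z=(z_u(e))_u$.

We verify (3) by averaging over datasets, as in the reductions to additive noise of [9, 10]. Let $D^x$ be $D$ with one more record at $x$. Then $z+\varphi(x)$ is the vector of functionals evaluated at $c(D^x)-\mathcal M(D)$. Replacing $\mathcal M(D)$ by $\mathcal M(D^x)$ costs a factor $e^\varepsilon$ and an additive term $\delta\sup f$. Each value of $D$ is exactly $e^\varepsilon$ times as likely as the corresponding value $D^x$. Re-indexing the sum over datasets therefore costs at most another factor $e^\varepsilon$. This proves (3).

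Lemmas 6 and 7 now give an absolute constant $C_0\ge1$ such that
$$A(\mu)\le C_0\big(\mathcal E+\varepsilon\mu(X)\big)\qquad\text{for every }\mu.\tag{18}$$

Program (1) is convex and strictly feasible. By Lagrange duality, some measure $\mu^*$ satisfies
$$\Phi+\varepsilon\mu^*(X)=\sum_C\inf_{t>0}\Big(\frac{\ell_C}{t^2}+\frac{\mu^*(C)\,t^2}{t+\lambda}\Big)\le2A(\mu^*).$$
For the inequality, take $t=s(\ell_C,\mu^*(C))$ and use (5). Terms with $\mu^*(C)=0$ vanish.

Apply (18) to $\theta\mu^*$, where $\theta=(2C_0)^{-3}$. By (4),
$$\tfrac12\theta^{2/3}\big(\Phi+\varepsilon\mu^*(X)\big)\le C_0\mathcal E+C_0\theta\,\varepsilon\mu^*(X).$$
The terms containing $\mu^*(X)$ cancel, leaving $\Phi\le(2C_0)^3\mathcal E$. ∎

## Appendix B. Privacy and Accuracy of Budgeting

We prove Theorem 4(a).

**(Privacy)** A record at $x$ affects only the cells containing $x$. For $\delta=0$, their budgets sum to at most $\varepsilon$, and basic composition applies.

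For $\delta>0$, the privacy loss $\mathcal L$ is a sum of independent terms, one for each such cell. With $t_C=\varepsilon_C/8$, the term for $C$ lies in $[-t_C,t_C]$ and has mean $t_C\tanh(t_C/2)\le t_C^2/2$.

By (1), the cells with $\varepsilon_C\ge\lambda$ have $\sum t_C\le\varepsilon/4$. The other cells have $\sum t_C^2\le\varepsilon^2/(32m)$, so their total mean is at most $\varepsilon/4$. Hoeffding's inequality gives, for $y\ge0$,
$$\Pr[\mathcal L>\varepsilon+y]\le e^{-16m(\varepsilon/2+y)^2/\varepsilon^2}\le e^{-4m-16my/\varepsilon}.$$
Therefore
$$\mathbb E(1-e^{\varepsilon-\mathcal L})_+\le\mathbb E(\mathcal L-\varepsilon)_+\le\varepsilon e^{-m}=\delta,$$
which implies $(\varepsilon,\delta)$-DP.

**(Accuracy)** Let $\hat c_C$ be the noisy measurement of cell $C$, and let $v$ have positive weight. By Lemma 3, for almost every point $p$ on the edge of $v$, the cells whose segments contain $p$ partition the leaves below $v$. The sum of their measurements is thus an unbiased estimate of $c_v$.

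Average these estimates over the edge to obtain a linear unbiased estimate $\tilde c_v$. By Jensen's inequality,
$$\sum_vw_v\operatorname{Var}(\tilde c_v)\le\int\sum_{C:\,p\in\mathrm{seg}(C)}\operatorname{Var}(\hat c_C)\,dp=\sum_C\ell_C\operatorname{Var}(\hat c_C).$$
This is at most $2\Phi$ if $\delta=0$, and at most $128\Phi$ otherwise.

The minimal cells of $T^*$ are the sets of leaves that sit at a common point of positive height. Each cell of $T^*$ is a union of minimal cells, and so is the leaf set of each node of positive weight. By Lemma 2, the output of Algorithm 2 at $v$ is therefore unbiased, with variance at most that of $\tilde c_v$. Consistency holds by step 4 of the algorithm. ∎
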